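\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bF}{\mathbb F}
\newcommand{\ga}{\mathfrak a}
\newcommand{\gb}{\mathfrak b}
\newcommand{\g}{\mathfrak g}
\newcommand{\gh}{\mathfrak h}
\newcommand{\gi}{\mathfrak i}
\newcommand{\gk}{\mathfrak k}
\newcommand{\gl}{\mathfrak l}
\newcommand{\gm}{\mathfrak m}
\newcommand{\gr}{\mathfrak r}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\p}{\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}
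\DeclareMathOperator{\re}{Re}

\title[Auxiliary variables and variational control systems]{How many auxiliary variables make\\ a control system variational?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the least phase space dimension $d$ of a controlled Euler-Lagrange system of normal type that reproduces, for small times and all controls, the trajectories issuing from a given state of a control system in $\bR^n$. The Lagrangian may have any order and any number of unknowns, and may depend on time. For every analytic strongly accessible system we give an exact formula for $d$, which involves only the $(n+1)$-jets of the Lie algebra of the system. For a generic smooth differential constraint of any order, solved for its highest derivatives, we prove that $d=2n$, so that none of Pontryagin's variables can be spared. Moreover, any Euler-Lagrange system of normal type, all of whose solutions project onto solutions of such a constraint, is locally given by Pontryagin's Lagrangian plus a term free of the multipliers. We also compute $d$ for the analytic systems with a primitive infinite dimensional Lie algebra, where $d-n$ is $0$, $1$, $2$, $4$ or $n$, and for generic networks of mechanical systems with directed potential couplings.
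\end{abstract}

\maketitle

\section{Introduction}

In \cite{CGS} Cardin, Giannotti and Spiro extended the Pontryagin Maximum Principle to problems whose differential constraints are the Euler-Lagrange equations of a controlled Lagrangian of arbitrary order. They started from the fact, exploited in \cite{CS}, that any control system in $\bR^n$ becomes variational when the $n$ Pontryagin variables are added to it. One of their aims, pursued further in \cite{CGS1}, is to get by with fewer auxiliary variables. This raises two questions. How many auxiliary variables are really needed to make a given system variational? And is there any general way of doing so other than Pontryagin's?

We address both questions, locally in time and space, for Euler-Lagrange equations of {\it normal type}, that is, equations which can be rewritten as $\dot y=g(t,y,u)$. The number of auxiliary variables is $\dim y-n$. We determine its least value for every analytic strongly accessible system. For a generic smooth constraint of any order we show that this value is $n$, and that Pontryagin's multipliers occur in every Euler-Lagrange system of normal type that projects onto the constraint. We then evaluate our formula on two classes of systems for which savings are possible.

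Earlier work falls into two groups. The first decides whether a system is variational as it stands. It includes the inverse problem of the calculus of variations \cite{Do,KM}, its formulation through conserved symplectic forms \cite{He,Kh}, and the Hamiltonian realisation theory of Crouch, Irving, Jakubczyk and van der Schaft \cite{CI,Ja,CvdS}. The last of these is the closest to our subject. There, however, the outputs to be reproduced are the quantities conjugate to the controls, while here the state may be any function on phase space. The second group makes an arbitrary system variational by doubling its variables. This goes back to Bateman \cite{Ba} and has many later forms \cite{CvdS,Ga,MS}, most recently for nonreciprocal interactions \cite{SMAB}. We know of no earlier result that determines the minimal enlargement of a nonlinear control system, or shows that doubling is unavoidable when the Lagrangian may depend on time.

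Several of our tools are classical. Homogeneous symplectic manifolds are described by $2$-cocycles \cite{Ch}, and skew forms on free Lie algebras are in the spirit of \cite{Ja}. Subalgebras endowed with a cocycle occur in Drinfeld's theory of Poisson homogeneous spaces \cite{Dr}. The push-forward of Sect.\ \ref{S4} is the usual one for linear Dirac structures, for which see \cite{Co}.

Sect.\ \ref{S2} presents the ideas and the results informally. Sect.\ \ref{S3} and Sect.\ \ref{S4} contain the preliminaries and the definitions. The dimension formula is proved in Sect.\ \ref{S5}, the results on generic constraints in Sect.\ \ref{S6}, and those on primitive systems and networks in Sect.\ \ref{S7}. In Sect.\ \ref{S8} we return to the examples of \cite{CGS}.

\section{An overview of the approach and of the main results}\label{S2}

\subsection{The problem in a nutshell}
Consider a control system with a given initial state,
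\begin{equation}\label{sys}
\dot x=f(t,x,u)\ ,\qquad x(0)=x_o\in\bR^n\ ,\qquad u\in K\ .
\end{equation}
A constraint of higher order
\begin{equation}\label{high}
z^{(r)}=\varphi(t,z,\dot z,\ldots,z^{(r-1)},u)\ ,\qquad z\in\bR^N\ ,
\end{equation}
is of this kind, with $x=(z,\ldots,z^{(r-1)})$ and $n=Nr$. Its solutions can be obtained from any of the Lagrangians
$$p\cdot(\dot x-f)\ ,\qquad p\cdot(z^{(r)}-\varphi)\ ,\qquad \tfrac12|z^{(r)}-\varphi|^2\ .$$
The first is Pontryagin's and the second is the one used in \cite{CGS,CGS1}. Besides $z$, they involve $2n-N$, $N$ and no unknown functions, respectively. Yet in all three cases the extremals depend on $2n$ constants. Since unknowns can be traded for derivatives, the quantity to be counted is the dimension of the phase space. We denote its least possible value by $d_{\min}$.

The presence of controls is essential. Without them, a time dependent change of coordinates reduces \eqref{sys} to $\dot x=0$.

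\subsection{The road map}\label{road}
Let $\g$ be the Lie algebra of vector fields associated with \eqref{sys} (Sect.\ \ref{Lie}). We proceed in three steps.
\begin{itemize}
\item[(a)] An Euler-Lagrange system of normal type preserves a symplectic form which is the same for all controls. If it reproduces \eqref{sys}, this form induces a $2$-cocycle $c$ on a subalgebra $\gl\subset\g$, and $(\gl,c)$ bounds the dimension from below.
\item[(b)] In the analytic case, each such pair gives a Lagrangian that attains this bound.
\item[(c)] To evaluate the bound we need restrictions on $(\gl,c)$. The linear isotropy of $\g$ does not give them directly, because auxiliary variables may record the whole linearised flow. But finitely many variables cannot record derivatives of all orders. The fields of $\g$ that vanish to high order give the restrictions we need.
\end{itemize}

\subsection{Main results}
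The first two steps lead to the following (Theorem \ref{formula}).

\smallskip\noindent
{\bf Dimension Formula.} {\it If \eqref{sys} is analytic and strongly accessible, then
$$d_{\min}=\min\big(\,2\codim\gl+\rk c+2\dim(\ker c)(x_o)\,\big)\ ,$$
where $\gl$ is a subalgebra of $\g$ and $c$ is a $2$-cocycle on $\gl$ whose kernel contains the fields of $\g$ with zero $n$-jet at $x_o$.}

\smallskip
The three summands correspond to three parts of an optimal Lagrangian: a driving subsystem with its multipliers, a Hamiltonian core which needs none, and a driven subsystem with its multipliers. By the third step, the core is generically absent (Theorems \ref{generic} and \ref{unique}).

\smallskip\noindent
{\bf Necessity of the Pontryagin variables.} {\it For any $N$ and $r$ and for an open dense set of smooth constraints \eqref{high}, one has $d_{\min}=2n$. If an Euler-Lagrange system of normal type, of any dimension, projects onto such a constraint, then in suitable local coordinates it is given by a Lagrangian}
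$$p\cdot\big(\dot x-f(t,x,u)\big)+p'\cdot\dot q'-h(t,x,q',p',u)\ .$$

Finally, consider the analytic strongly accessible systems whose Lie algebra is infinite dimensional and preserves no foliation. Among them, savings occur only when there is an invariant symplectic, conformally symplectic or contact structure, real or complex (Theorem \ref{primitive}). In a generic network of mechanical systems with directed potential couplings, the multipliers can be spared on a set of vertices no two of which influence one another and none of which lies on a cycle, and nothing better is possible (Theorem \ref{network}).

\section{Preliminaries}\label{S3}

\subsection{Notation}
The set $K\subset\bR^m$, $m\geq1$, is compact and convex with non-empty interior. Controls are smooth curves in $K$. The map $f$ is smooth on a neighbourhood of $\{(0,x_o)\}\times K$, and the system is called {\it analytic} if $f$ is real analytic there. All constructions are local near $t=0$ and near the initial points. We set $V=T_{x_o}\bR^n$, and Taylor expansions are written in coordinates centred at the point considered.

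We use two standard identities. If the vector fields $X_1,X_2,X_3$ preserve a $2$-form $\omega$, then
\begin{equation}\label{id2}
d\omega(X_1,X_2,X_3)=\textstyle\sum_{\rm cyclic}\omega([X_1,X_2],X_3)\ .
\end{equation}
For any $1$-form $\theta$ and any vector fields $X,X'$,
\begin{equation}\label{id1}
d\theta(X,X')=(\cL_X\theta)(X')-(\cL_{X'}\theta)(X)+\theta([X,X'])\ .
\end{equation}

\subsection{Controlled Lagrangians of normal type}
A {\it differential function} is a smooth function of $t$ and of finitely many derivatives of $q=(q^i)$ and $u$. A {\it controlled Lagrangian} $L$ is any such function. We denote by $E_i=\sum_j(-D)^j(\p L/\p q^{i(j)})$ its Euler-Lagrange expressions, where $D$ is the total derivative.

\begin{definition}\label{normal}
$L$ is {\it of normal type}, with {\it phase dimension} $d$, if there are a smooth system $\dot y=g(t,y,u)$ on an open set $P\subset\bR^d$, a smooth map $Q(t,y,u,\dot u,\ldots,u^{(k)})$ and a $d$-tuple $Y$ of differential functions with the following properties.
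\begin{itemize}
\item[(i)] For every solution of $\dot y=g$, the curve $q=Q$ solves $E=0$, and $Y=y$ along it.
\item[(ii)] Near the jets of these curves, $q-Q(t,Y,u,\ldots)$ and $DY-g(t,Y,u)$ are linear combinations of the $D^jE_i$ with differential functions as coefficients.
\end{itemize}
\end{definition}

The three Lagrangians of Sect.\ \ref{S2} are of normal type. So is $p\cdot\dot q-H(t,q,p,u)$, for any $H$, with $y=(q,p)$.

\begin{rem}
Definition \ref{normal} specifies in which sense we take the equivalence with a first order system required in \cite[Sect.\ 7.1]{CGS}. Mere equality of the sets of solutions would make our problem empty: the extremals of $s|\dot x-f|^2+s^3$ are the curves with $s=0$ and $\dot x=f$.

Note also that our $D$ differentiates $u$, so that the solutions of $E=0$ are the critical points of the action. The operator of \cite{CGS} omits the derivatives of $u$. The two agree when the $\p L/\p q^{i(j)}$, $j\geq1$, do not depend on $u$.
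\end{rem}

The conserved $2$-form in the next lemma is well known (see e.g.\ \cite{Kh}). We need to know that it is independent of the control and non-degenerate, however degenerate $L$ may be.

\begin{lem}\label{sympl}
If $L$ is of normal type, there is a smooth family of symplectic forms $\omega_t$ on $P$ such that $\p_t\omega_t+\cL_{g(t,\cdot,u)}\omega_t=0$ for all $u\in K$.
\end{lem}

\begin{proof}
Let $\delta$ be the exterior differential with respect to the jet coordinates of $q$. Integration by parts gives a $1$-form $\Theta$ with $\delta L=E_i\,\delta q^i+D\Theta$. Hence
\begin{equation}\label{green}
D(\delta\Theta)=-\delta E_i\wedge\delta q^i\ .
\end{equation}
Substituting $q=Q$ and $\dot y=g$ in $\delta\Theta$, we get a closed $2$-form $\omega$ on $P$ which depends on parameters $t,u,\ldots,u^{(l)}$. By (i) and \eqref{green},
$$\p_t\omega+\cL_g\omega+\sum_{j=0}^l u^{(j+1)}\cdot\frac{\p\omega}{\p u^{(j)}}=0\ .$$
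For $u$ in the interior of $K$ the derivatives of $u$ are arbitrary, and $u^{(l+1)}$ occurs only in the last term. So $\omega$ does not depend on $u^{(l)}$. By descending induction it depends only on $t$. The required equation extends to $\p K$ by continuity.

To prove non-degeneracy, fix a constant control and a solution $y(t)$ on a small open interval. Let $J$, $Y'$, $Q'$ be the linearisations of $E$, $Y$, $Q$ along it, and put $\nabla=\frac d{dt}-\frac{\p g}{\p y}$. By \eqref{green},
\begin{equation}\label{green2}
\tfrac d{dt}\,\delta\Theta(\eta,\eta')=\eta\cdot J\eta'-\eta'\cdot J\eta\ ,
\end{equation}
so that $J$ is formally self-adjoint. By (ii) there are linear differential operators $A$, $B$ with
$$1=Q'Y'+AJ\ ,\qquad \nabla Y'=BJ\ .$$
By (i), if $\nabla v=0$ then $JQ'v=0$ and $Y'Q'v=v$.

Suppose that $\nabla v=0$ and $v(t)\in\ker\omega_t$ for one, hence every, $t$. Let $\chi$ be a smooth function equal to $0$ near the left end of the interval and to $1$ near the right end. Then $\phi=J(\chi Q'v)$ has compact support. By \eqref{green2},
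$$\int\phi\cdot Q'v'\,dt=-\omega(v,v')=0\qquad\text{whenever}\ \ \nabla v'=0\ .$$
Therefore the solution $\psi$ of $\nabla^*\psi=Q'^*\phi$ which vanishes near the left end also vanishes near the right end. Taking adjoints of the two operator identities, we find
$$\phi=Y'^*\nabla^*\psi+JA^*\phi=J\zeta\ ,\qquad \zeta:=B^*\psi+A^*\phi\ ,$$
where $\zeta$ has compact support. Thus $Y'(\chi Q'v-\zeta)$ lies in the kernel of $\nabla$. It is $0$ near the left end and $v$ near the right end. Hence $v=0$.
\end{proof}

\subsection{The Lie algebra of a control system}\label{Lie}
Consider the free Lie algebra with generators $e_u$, $u\in K$. Let $\ga$ be the kernel of its homomorphism onto $\bR$ given by $e_u\mapsto1$. Substituting $F_u=\p_t+f(t,x,u)\cdot\p_x$ for $e_u$, we associate with each $a\in\ga$ a vector field $F_a$ with no $\p_t$-component. The germs at $x_o$ of the restrictions $F_a|_{t=0}$ form a Lie algebra $\g$. The system is called {\it strongly accessible} if $\g(x_o)=V$, which is the usual rank condition of \cite{SJ}.

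We write $\g^k$ for the space of the $X\in\g$ with $X=O(|x|^k)$, and $\ga^k$ for its preimage in $\ga$. Thus $\g^1$ is the isotropy algebra and $[\g,\g^{k+1}]\subset\g^k$. For a subalgebra $\gl\subset\g$ we put $\gl^k=\gl\cap\g^k$.

For a system $\dot y=g$ as in Lemma \ref{sympl} we define $G_u$ and $G_a$ in the same way. {\it The restriction of $G_a$ to the time $t$ preserves $\omega_t$.} Indeed, in the coordinates carried by the flow of a constant control, $\omega_t$ does not depend on $t$. It is then preserved by all the fields $g(t,\cdot,u)$, and hence by their time derivatives and by the brackets of these.

\section{Variational realisations and cocycle pairs}\label{S4}

\begin{definition}
A {\it variational realisation} of \eqref{sys} consists of a Lagrangian of normal type, a point $y_o\in P$ and a smooth map $\pi(t,y)$ such that, for some $T>0$ and all controls,
\begin{equation}\label{real}
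x_u(t)=\pi(t,y_u(t))\ ,\qquad 0\leq t\leq T\ .
\end{equation}
Here $x_u$ and $y_u$ are the solutions issuing from $x_o$ and $y_o$. The realisation is an {\it extension} if $\pi$ maps all the solutions near $(0,y_o)$ to solutions of $\dot x=f$ with the same control. The least phase dimension of a realisation is denoted by $d_{\min}$.
\end{definition}

A realisation has to work for one initial datum only. Thus arbitrary constraints on the initial data, as in \cite{CGS,Ga,SMAB}, are allowed. Pontryagin's Lagrangian gives an extension, so $d_{\min}\leq2n$. {\it From now on \eqref{sys} is assumed to be strongly accessible.}

\begin{definition}
A {\it cocycle pair} $(\gl,c)$ consists of a subalgebra $\gl\subset\g$ and a skew form $c$ on $\gl$, such that
$$\textstyle\sum_{\rm cyclic}c([X_1,X_2],X_3)=0$$
and the kernel $\gk$ of $c$ contains $\g^k$ for some $k\geq1$. We then say that the pair has {\it order at most $k$}. Its {\it weight} is
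\begin{equation}\label{weight}
w(\gl,c)=2\codim\gl+\rk c+2\dim\gk(x_o)\ .
\end{equation}
\end{definition}

By the cocycle identity, $\gk$ is a subalgebra and its adjoint action preserves $c$. The weight is even. Since $\rk c=\codim\gk-\codim\gl$, it can also be written as
\begin{equation}\label{weight2}
w(\gl,c)=n+\codim\gl+\dim(\g^1/\gk^1)+\dim\gk(x_o)\ .
\end{equation}

The weight makes sense in a purely linear setting. Let $e:W\to V$ be a linear surjection, $U\subset W$ a subspace of finite codimension and $\sigma$ a skew form of finite rank on $U$. Put
$$w(U,\sigma)=2\codim U+\rk\sigma+2\dim e(\ker\sigma)\ .$$
Given a subspace $W_0\subset\ker e$, let $U^\flat\subset U$ be the $\sigma$-orthogonal of $U\cap W_0$, and let $U'$ be the image of $U^\flat$ in $W/W_0$. Then $\sigma|_{U^\flat}$ descends to a form $\sigma'$ on $U'$. We call $(U',\sigma')$ the {\it push-forward} of $(U,\sigma)$ to $W/W_0$.

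\begin{lem}\label{push}
One has $w(U',\sigma')\leq w(U,\sigma)$. If $W_0=\ker e$, then $w(U',\sigma')=2n-\rk\sigma'$.
\end{lem}

\begin{proof}
Let $M$ be the image of $U\cap W_0$ in the symplectic space $U/\ker\sigma$, and put $\iota=\dim(M\cap M^\perp)$. The space $U^\flat$ is the preimage of $M^\perp$. So $U^\flat+(U\cap W_0)$ has codimension $\iota$ in $U$, and
$$\codim U'\leq\codim U+\iota\ ,\qquad \rk\sigma'=\rk\sigma-\dim M-\iota\leq\rk\sigma-2\iota\ .$$
The kernel of $\sigma|_{U^\flat}$ is the preimage of $M\cap M^\perp$, so it lies in $\ker\sigma+W_0$. Hence $e(\ker\sigma')\subset e(\ker\sigma)$, and the inequality follows. For the last claim, note that $\dim U'=\rk\sigma'+\dim\ker\sigma'$.
\end{proof}

The push-forward $(U,\sigma)$ of a cocycle pair to $\g/\g^1=V$ will be called its {\it shadow}. By the lemma,
\begin{equation}\label{shadow}
w(\gl,c)\geq 2n-\rk\sigma\ .
\end{equation}

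\section{The Dimension Formula}\label{S5}

\begin{theo}[Dimension Formula]\label{formula}
Let \eqref{sys} be smooth and strongly accessible.
\begin{itemize}
\item[(a)] There is a cocycle pair of order at most $n+1$ with $w(\gl,c)\leq d_{\min}$.
\item[(b)] If the system is analytic, each cocycle pair gives a variational realisation of phase dimension $w(\gl,c)$. This is an extension when $\gk(x_o)=0$.
\end{itemize}
Hence, in the analytic case, $d_{\min}$ is the least weight of a cocycle pair of order at most $n+1$.
\end{theo}

A pair of order at most $n+1$ is given by a subspace of $\g/\g^{n+1}$ and a skew form on it. The conditions on these data are algebraic and involve only the $(n+1)$-jets of the elements of $\g$. So the minimisation is a finite dimensional algebraic problem.

\subsection{Step (a) of the road map}
Take a realisation of phase dimension $d=d_{\min}\leq2n$. For $a\in\ga$, let $\wt a=G_a|_{t=0}$ and $e(a)=F_a(0,x_o)\in V$.

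Piecewise constant controls are $L^1$-limits of smooth ones, so \eqref{real} holds for them too. Use the values $u_1,\ldots,u_j$ for times $s_1,\ldots,s_j\geq0$, evaluate a function $\phi(t,x)$ at the end point, and apply $\p_{s_1}\cdots\p_{s_j}$ at $s=0$. With $\Pi(t,y)=(t,\pi(t,y))$, this gives
$$G_{u_1}\cdots G_{u_j}(\phi\circ\Pi)(0,y_o)=F_{u_1}\cdots F_{u_j}\phi\,(0,x_o)\ .$$
In particular,
\begin{equation}\label{related}
\pi_*\big(\wt a(y_o)\big)=e(a)\qquad\text{for all}\ a\in\ga\ .
\end{equation}

By Sect.\ \ref{Lie} and \eqref{id2}, the form $\wt c(a,b)=\omega_0(\wt a,\wt b)(y_o)$ is a cocycle on $\ga$. Let $O\subset T_{y_o}P$ be the space of the values $\wt a(y_o)$. The values of the elements of $\ker\wt c$ form $O\cap O^\perp$. Hence, by \eqref{related},
\begin{equation}\label{first}
d\ \geq\ \dim O+\dim(O\cap O^\perp)\ =\ \rk\wt c+2\dim(O\cap O^\perp)\ \geq\ w(\ga,\wt c)\ .
\end{equation}

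It remains to pass from $\ga$ to $\g$. The subspace $\gi=\{a:\wt a(y_o)=0\}$ lies in $\ker\wt c$. By \eqref{related} it also lies in $\ga^1$, where it has codimension $\dim O-n\leq n$. So at least one of the $n+1$ inclusions
$$\gi+\ga^1\supset\gi+\ga^2\supset\cdots\supset\gi+\ga^{n+2}$$
is an equality. That is, $\ga^k\subset\gi+\ga^{k+1}$ for some $1\leq k\leq n+1$. It follows that $\ga^k$ and $\ga^{k+1}$ have the same $\wt c$-orthogonal, which we call $\gb$. Since $\gb\supset\gi$, we also have $\gb+\ga^k=\gb+\ga^{k+1}$.

For $b,b'\in\gb$ and $a\in\ga^{k+1}$, the brackets $[b',a]$ and $[a,b]$ lie in $\ga^k$. The cocycle identity then gives $\wt c([b,b'],a)=0$. So $\gb$ is a subalgebra. Moreover,
$$[b+a,b'+a']\in[b,b']+\ga^k\qquad\text{for}\ \ a,a'\in\ga^{k+1}\ .$$
Hence $\gb+\ga^k$ is a subalgebra as well. The formula $c(b+a,b'+a')=\wt c(b,b')$, with $a,a'\in\ga^k$, defines a form on it, because $\gb\cap\ga^k$ is orthogonal to $\gb$. By the last display, $c$ is a cocycle.

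The kernel of $c$ contains $\ga^k$, which contains the kernel of $\ga\to\g$. We thus obtain a cocycle pair $(\gl,c)$ in $\g$ of order at most $k$. Modulo $\g^k$, it is the push-forward of $(\ga,\wt c)$ to $\ga/\ga^k=\g/\g^k$. Lemma \ref{push} and \eqref{first} give $w(\gl,c)\leq d$. This proves (a).

\subsection{Step (b) of the road map}
We pass to the coordinates carried by the flow of a constant control $u_o$. This changes neither $\g$ nor the problem, and gives $F_{u_o}=\p_t$. Then all the Taylor coefficients $\p_t^jf(0,\cdot,u)$ belong to $\g$.

Recall Nagano's theorem \cite{Na}: given a Lie algebra of analytic vector fields, through each point there passes an analytic submanifold, the {\it leaf}, whose tangent spaces consist of the values of the fields. It has the following consequence.

\smallskip
\begin{itemize}
\item[$(*)$] {\it Let $\g$ act analytically and transitively on a germ of manifold $(R,o)$, and let the action be lifted analytically to a bundle over $R$. Then each point over $o$ which is fixed by the isotropy algebra of $o$ extends to a unique invariant analytic local section.}
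\end{itemize}
\smallskip

\noindent Indeed, the leaf through that point projects onto $R$ by a local diffeomorphism.

Let now $(\gl,c)$ be a pair of order at most $k$. Prolong the action of $\g$ to the manifold of the $(k-1)$-jets at $0$ of local diffeomorphisms of $\bR^n$. Let $R$ be the leaf through the jet $o$ of $v\mapsto x_o+v$. The isotropy algebra of $o$ is $\g^k$, so that $T_oR=\g/\g^k$.

By $(*)$, applied to a Grassmann bundle, each subalgebra $\gm\supset\g^k$ gives an invariant distribution on $R$ which equals $\gm/\g^k$ at $o$. If $\theta$ annihilates this distribution and $X,X'\in\gm$, then the three terms on the right of \eqref{id1} vanish at $o$. So the Frobenius condition holds at $o$ and, by invariance and transitivity, near $o$. The algebra $\g$ acts transitively on the local space $R_\gm$ of integral manifolds, with isotropy $\gm$. An inclusion $\gm\subset\gm'$ gives an equivariant submersion $R_\gm\to R_{\gm'}$. By uniqueness, $R_{\g^1}$ is a neighbourhood of $x_o$. We therefore have equivariant submersions
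$$\bR^n\ \longleftarrow\ R_{\gk^1}\ \longrightarrow\ R_\gk\ \longrightarrow\ R_\gl\ .$$

At the base point, the tangent space to the fibre of $R_\gk\to R_\gl$ is $\gl/\gk$. On it, $c$ is a non-degenerate $\gk$-invariant form. By $(*)$ it extends to an invariant family of non-degenerate $2$-forms on the fibres. The fields of $\gl$ are tangent to the fibre through the base point. By \eqref{id2} and the cocycle identity, the differential of the form on this fibre vanishes at the base point. By invariance, all these forms are closed.

The fields $f(t,\cdot,u)$ act on all these manifolds as well, and preserve the submersions and the $2$-forms. In fact, these are linear analytic conditions, and they are satisfied by all the Taylor coefficients in $t$.

Choose coordinates $b$ on $R_\gl$, Darboux coordinates $(q',p')$ on the fibres of $R_\gk\to R_\gl$ depending smoothly on $b$, and further coordinates $s$ on the fibres of $R_{\gk^1}\to R_\gk$. The lift of \eqref{sys} to $R_{\gk^1}$ then has the form
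\begin{equation}\label{lift}
\dot b=\beta(t,b,u)\ ,\qquad \dot q'=\frac{\p h}{\p p'}\ ,\quad \dot p'=-\frac{\p h}{\p q'}\ ,\qquad \dot s=\gamma(t,b,q',p',s,u)\ ,
\end{equation}
for some $h=h(t,b,q',p',u)$. Consider
\begin{equation}\label{three}
L=p\cdot(\dot b-\beta)+(p'\cdot\dot q'-h)+p''\cdot(\dot s-\gamma)\ .
\end{equation}
Its Euler-Lagrange equations are Hamilton's equations for $p\cdot\beta+h+p''\cdot\gamma$. So $L$ is of normal type, with phase dimension
$$2\dim\g/\gl+\dim\gl/\gk+2\dim\gk/\gk^1=w(\gl,c)\ .$$
The equation for $p''$ is linear and homogeneous. If we start from the base point with $p''=0$, then $p''$ stays zero. Hence $(b,q',p',s)$ solves \eqref{lift} and projects onto $x_u$. Since $K$ is compact, this holds on a time interval independent of the control. If $\gk(x_o)=0$, the variables $s$ and $p''$ are absent and all solutions project onto solutions. This completes the proof of Theorem \ref{formula}.\qed

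\section{The necessity of the Pontryagin variables}\label{S6}

\subsection{Step (c) of the road map}
Let $\xi\in V_\bC^*$ and $v\in V_\bC$. We call the endomorphism $v\otimes\xi$ {\it characteristic} if the complexification $\g_\bC$ contains a field
$$\xi(x)^{n+1}v+O(|x|^{n+2})\ .$$
Let $\gr$ be the space of the real endomorphisms of $V$ which are complex linear combinations of characteristic ones. An endomorphism $M$ is said to {\it preserve} $(U,\sigma)$ if $MU\subset U$ and $\sigma(M\cdot,\cdot)+\sigma(\cdot,M\cdot)=0$ on $U$.

\begin{prop}\label{react}
The shadow of any cocycle pair of order at most $n+1$ is preserved by the linear parts of the elements of $\gk^1$ and by all the elements of $\gr$.
\end{prop}

\begin{proof}
Let $\gl^\flat$ be the $c$-orthogonal of $\gl^1$, so that $U=\gl^\flat(x_o)$. If $X\in\gk^1$, then $\operatorname{ad}X$ preserves $\gl$, $\gl^1$ and $c$, hence $\gl^\flat$. Since $[Z,X](x_o)=\frac{\p X}{\p x}(x_o)Z(x_o)$, the first claim follows.

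Now complexify, and let $v\otimes\xi$ be characteristic. If $\xi|_U=0$, then $v\otimes\xi$ vanishes on $U$ and there is nothing to prove. Otherwise choose $Z\in\gl^\flat$ with $\xi(Z(x_o))=1$. For $X\in\gk^2$ and $X'\in\gl$ we have $[X,X']\in\gl^1$, and therefore
$$c([Z,X],X')=-c([X,X'],Z)-c([X',Z],X)=0\ .$$
So $\operatorname{ad}Z$ maps $\gk^{j+1}$ into $\gk^j$ for every $j\geq1$. Apply it $n$ times to a field $\xi^{n+1}v+O(|x|^{n+2})$, which lies in $\g^{n+1}\subset\gk$. The result is an element of $\gk^1$ with linear part $(n+1)!\,v\otimes\xi$. The first claim concludes the proof.
\end{proof}

\begin{cor}\label{double}
Let \eqref{sys} be smooth and strongly accessible. Suppose that $\gr$ contains the identity, or that $V=\bF^\nu$, with $\bF=\bR$ or $\bC$ and $\nu\geq3$, and $\gr\supset\mathfrak{sl}(\nu,\bF)$. Then $d_{\min}=2n$.
\end{cor}

\begin{proof}
By Theorem \ref{formula}(a) and \eqref{shadow}, it suffices to show that $\sigma=0$ whenever $\gr$ preserves $(U,\sigma)$. This is clear in the first case. In the second, $U$ is $0$ or $V$. Since $SL(\nu,\bF)$ is transitive on the pairs of $\bF$-independent vectors, an invariant bilinear form on $V$ is constant on a dense set, hence zero.
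\end{proof}

\subsection{Generic constraints}
We call the system {\it ample} if every $3$-jet of a vector field at $x_o$ is the jet of an element of $\g$. An ample system is strongly accessible.

In this case $\g$ contains a field $\xi^lv+O(|x|^{l+1})$ for all real $\xi$, $v$ and all $l$. This follows by induction from
\begin{equation}\label{induct}
[\xi^2v',\xi^lv]=\xi^{l+1}\big(lv-2\xi(v)v'\big)\ ,\qquad \xi(v')=1\ ,
\end{equation}
because $v\mapsto lv-2\xi(v)v'$ is invertible for $l\geq3$.

\begin{theo}\label{generic}
Every ample smooth system has $d_{\min}=2n$. For any $N$, $r$ and $x_o$, the ample constraints form an open dense subset of the space of all smooth constraints \eqref{high}, in the $C^\infty$ topology. The same is true within the time independent constraints, the control-affine ones, and those with both properties.
\end{theo}

\begin{proof}
For an ample system $\gr=\mathfrak{gl}(V)$, so the first claim follows from Corollary \ref{double}.

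Ampleness means that the $3$-jets of finitely many fields $F_a$ have a non-zero determinant. Such a determinant is a polynomial in finitely many Taylor coefficients of $\varphi$, taken at finitely many values of $u$. It is therefore enough to exhibit one ample constraint which is time independent and control-affine.

Choose real numbers $\lambda_1,\ldots,\lambda_n$, linearly independent over $\mathbb Q$, and split them into $N$ groups of $r$. For a value $u_0\in K$, let $z_i$ satisfy the linear equation with constant coefficients whose characteristic roots form the $i$-th group. For $\lambda_j$ in that group put $\eta_j=\prod(\frac d{dt}-\lambda)\,z_i$, the product being over the other roots $\lambda$ of the group. The $\eta_j$ are linear coordinates on $\bR^n$. In them
$$f(\cdot,u_0)=\sum_j\lambda_j\eta_j\p_j\ ,\qquad \sum_i\frac{\p}{\p z_i^{(r-1)}}=\sum_j\p_j\ .$$
For a second value $u_1\in K$, add $1+\sum_i\eta_i^3$ to each component of $\varphi$, and extend affinely in $u$.

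Then $\g$ contains $\sum_j\p_j+\sum_{i,j}\eta_i^3\p_j$ and is stable under $\operatorname{ad}f(\cdot,u_0)$. The summands are eigenvectors of this operator, with the distinct eigenvalues $-\lambda_j$ and $3\lambda_i-\lambda_j$. So each of them lies in $\g$. Taking brackets with the $\p_i$, we get all linear fields. The homogeneous cubic fields in $\g$ are then stable under $GL^+(n,\bR)$. They include $\eta_1^3v$ for all $v$, hence all the fields $\xi^3v$, and these span the cubic fields. Further brackets with the $\p_i$ show that $\g$ contains all polynomial fields of degree at most $3$. So the constraint is ample at every $x_o$.
\end{proof}

\subsection{The structure of all variational extensions}

\begin{theo}\label{unique}
Consider any variational extension of an ample smooth system. Near $(0,y_o)$ there are time dependent coordinates $(x,p,q',p')$ on its phase space, with $x=\pi(t,y)$, in which it becomes the Euler-Lagrange system of
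\begin{equation}\label{pont}
p\cdot\big(\dot x-f(t,x,u)\big)+p'\cdot\dot q'-h(t,x,q',p',u)
\end{equation}
for some smooth $h$. If the phase dimension is $2n$, the extension therefore consists of \eqref{sys} and of Pontryagin's adjoint equations for the running cost $-h(t,x,u)$.
\end{theo}

\begin{proof}
For an extension, $G_u$ projects onto $F_u$, and so $G_a$ projects onto $F_a$ for all $a\in\ga$. By strong accessibility, $\pi_t=\pi(t,\cdot)$ is a submersion. We regard the functions of $x$ as functions on $P$ by means of $\pi_t$. We claim that {\it they are in involution} for the Poisson bracket of $\omega_t$.

Fix $(t,y)$ near $(0,y_o)$ and centre the coordinates $x$ at $\pi_t(y)$. Let $\mathcal A_l$ be the set of the iterated Poisson brackets of at most $l$ functions of $x$. Such a bracket differentiates each entry at most $l-1$ times. So it vanishes at $y$ if one of its entries is $O(|x|^l)$. The differentials at $y$ of the elements of $\mathcal A_l$ span an increasing sequence of subspaces of $T_y^*P$. We fix an $l\geq1$ for which $\mathcal A_l$ and $\mathcal A_{l+1}$ give the same subspace.

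Let $i\neq j$. Ampleness persists at the points near $(0,x_o)$. By \eqref{induct} there is thus an $a\in\ga$ such that, at the time $t$, the field $F_a$ is
$$X=x_j^{\,l}\,\p_j+O(|x|^{l+1})\ .$$
The restriction $\wt X$ of $G_a$ to that time projects onto $X$ and is a derivation of the Poisson bracket. If $\psi\in\mathcal A_l$, then $\wt X\psi$ is a sum of brackets with one entry of the form $X\phi=O(|x|^l)$. Hence $d\psi(\wt X)$ vanishes at $y$. By the choice of $l$, the same is true for
$$\psi=\{x_i,\{x_i,\ldots\{x_i,x_j\}\ldots\}\}\in\mathcal A_{l+1}\ ,$$
where $x_i$ occurs $l$ times. Expand $\wt X\psi$ by the Leibniz rule. The terms containing $Xx_i=O(|x|^{l+1})$ vanish at $y$. In the remaining term the derivation $\{x_i,\cdot\}$ acts $l$ times on $x_j^{\,l}+O(|x|^{l+1})$. Therefore
$$0=(\wt X\psi)(y)=l!\,\{x_i,x_j\}^l(y)\ ,$$
and the claim follows.

By the Carath\'eodory-Jacobi-Lie theorem \cite[Ch.\ III]{LM}, independent functions in involution can be completed locally to Darboux coordinates, and the construction is smooth in parameters. We get coordinates $(x,p,q',p')$ in which $\omega_t$ is the standard form for all $t$. By Lemma \ref{sympl}, the system is Hamiltonian in these coordinates, with a Hamiltonian $H$. Since $\p H/\p p=\dot x=f(t,x,u)$, we have $H=p\cdot f+h(t,x,q',p',u)$. This gives \eqref{pont}.
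\end{proof}

\section{Systems that need fewer auxiliary variables}\label{S7}

\subsection{Primitive systems}
Let $\wh\g$ be the Lie algebra of the formal vector fields at $x_o$, all of whose jets are jets of elements of $\g$. It has the same cocycle pairs as $\g$. The system is {\it primitive} if $\wh\g^1$ is a maximal subalgebra of $\wh\g$. This is the infinitesimal way of saying that there is no invariant foliation.

We use Cartan's classification of the primitive infinite Lie algebras, in its real form \cite{MT,Sh} (see \cite{GS} for the passage to formal coordinates). {\it If $\wh\g$ is transitive, primitive and infinite dimensional, there are formal coordinates identifying $\bR^n$ with $\bF^\nu$, $\bF=\bR$ or $\bC$, in which $\wh\g$ is one of the following algebras of formal vector fields over $\bF$:
\begin{itemize}
\item[(W)] the algebra of all fields;
\item[(S)] $\mathfrak s\oplus\Lambda\cE$, where $\mathfrak s$ consists of the divergence free fields and $\nu\geq3$;
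\item[(H)] $\gh\oplus\Lambda\cE$, where $\gh$ consists of the fields preserving the standard symplectic form $\Omega$ and $\nu$ is even;
\item[(K)] the algebra of the fields preserving the kernel of the standard contact form $\theta$, where $\nu\geq3$ is odd.
\end{itemize}
Here $\cE$ is the Euler field and $\Lambda$ is a real subspace of $\bF$.}

\begin{theo}\label{primitive}
Let \eqref{sys} be analytic, strongly accessible and primitive, with $\dim\g=\infty$. Then
$$d_{\min}-n=\begin{cases} n&\text{in the cases {\rm(W)} and {\rm(S)},}\\ 2\dim_\bR\Lambda&\text{in the case {\rm(H)},}\\ \dim_\bR\bF&\text{in the case {\rm(K)}.}\end{cases}$$
In each case the minimum is attained by an extension.
\end{theo}

\begin{proof}
The field $\xi^{n+1}v$ is divergence free if $\xi(v)=0$, and it preserves $\Omega$ if $\xi=\Omega(v,\cdot)$. For $\bF=\bC$, the complexified algebra contains the holomorphic and the antiholomorphic parts of these fields separately. Hence $\gr$ contains $\mathfrak{gl}(\nu,\bF)$, $\mathfrak{sl}(\nu,\bF)$ and $\mathfrak{sp}(\Omega)$ in the cases (W), (S) and (H), respectively. Corollary \ref{double} settles (W) and (S).

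{\it Case} (H). Put $\epsilon=\dim_\bR\Lambda$. The pair with $\gl=\gh$ and $c(X,X')=\re\Omega(X(0),X'(0))$ has $\gk=\gh^1$ and weight $n+2\epsilon$.

Conversely, take any pair of order at most $n+1$, with weight $w$ and shadow $(U,\sigma)$. If $\sigma=0$, then $w\geq2n\geq n+2\epsilon$. Otherwise, invariance under $\mathfrak{sp}(\Omega)$ gives $U=V$ and $\sigma=\re(\alpha\Omega)$ with $0\neq\alpha\in\bF$. No non-zero scalar preserves this form. So $\gk^1\subset\gh^1$ by Proposition \ref{react}, and $w\geq n+\epsilon$ by \eqref{weight2}. Since $w$ and $n$ are even, it only remains to exclude $\epsilon=2$, $w=n+2$. In that case $n\geq4$, and \eqref{weight2} forces $\gl=\wh\g$ and $\gk=\gh^1$. The cocycle identity for $\cE$ and two constant fields $v,v'$ gives $c(v,v')=0$. So the constant fields form an isotropic subspace of dimension $n$ in the symplectic space $\wh\g/\gk$, of dimension $n+2$. This is impossible for $n\geq4$.

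{\it Case} (K). Write $\cL_X\theta=\mu_X\theta$. Take $\gl=\wh\g$ and $c(X,X')=\re\theta([X,X'])(0)$, which is a cocycle by the Jacobi identity. By \eqref{id1},
$$\theta([X,X'])=d\theta(X,X')-\mu_X\theta(X')+\mu_{X'}\theta(X)\ .$$
So $c$ is the pull-back of a non-degenerate form under the surjection $X\mapsto(X(0),\mu_X(0))\in\bF^\nu\oplus\bF$. This pair has $\gk(x_o)=0$ and weight $n+\dim_\bR\bF$, which is the least even integer greater than $n$. A pair of weight $n$ would have $\gl=\wh\g$ and $\gk=\wh\g^1$, by \eqref{weight2}. The linear isotropy would then preserve a symplectic form on $V$. This is impossible, because the linear contact dilation has non-zero trace.

The conclusion follows from Theorem \ref{formula}.
\end{proof}

For $\bF=\bR$ the list thus contains only familiar constructions. They are Hamilton's principle, its conformal version with one extra variable and its multiplier, the symplectisation of a contact system, and Pontryagin's Lagrangian.

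\subsection{Networks with directed couplings}
We now let the configuration of one Lagrangian system act as a control on another. Let $\Gamma$ be a finite directed graph with no edge from a vertex to itself. To each vertex $i$ we attach a configuration $z_i\in\bR^{N_i}$, $N_i\geq1$, and the equation
\begin{equation}\label{net}
\ddot z_i=-\frac{\p\Phi_i}{\p z_i}\ ,\qquad \Phi_i=\Phi_i\big(z_i,(z_j)_{j\to i},u\big)\ .
\end{equation}
The state of the vertex is $x_i=(z_i,v_i)\in V_i=\bR^{2N_i}$, with $v_i=\dot z_i$, and $n=2\sum N_i$. A set $A$ of vertices, possibly empty, is called {\it free} if no directed path of positive length starts and ends in $A$.

\begin{theo}\label{network}
Fix $\Gamma$, the $N_i$ and $x_o$. For an open dense set of smooth potentials, the system \eqref{net} is strongly accessible and
$$d_{\min}=2n-2\max_{A\ \text{\rm free}}\ \sum_{i\in A}N_i\ .$$
\end{theo}

\begin{proof}
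Write \eqref{net} as $\dot x_i=f_i$, and let $A$ be free. Take the canonical pairs $(z_i,v_i)$, $i\in A$, and $(x_j,p_j)$, $j\notin A$, and the Hamiltonian
$$H=\sum_{i\in A}\big(\tfrac12|v_i|^2+\Phi_i\big)+\sum_{j\notin A}p_j\cdot f_j\ .$$
Let $A^+$ be the set of the end points of the paths of positive length starting in $A$. It is disjoint from $A$. The $p_j$ with $j\in A^+$ satisfy a closed linear homogeneous system, so they stay zero if they are zero initially. The equations for the $x_i$ are then those of the network. This gives a realisation of phase dimension $2n-2\sum_{i\in A}N_i$, for any potentials.

For the lower bound, put $X_0=\sum v_i\cdot\p_{z_i}$. Let $\mathcal V$ be the space of the fields $\sum_i(\p\Phi_i/\p z_i)\cdot\p_{v_i}$, for all potentials $\Phi_i(z_i,(z_j)_{j\to i})$. Let $\g_\Gamma$ be the smallest Lie algebra which contains $\mathcal V$ and is stable under $\operatorname{ad}X_0$. Then $\g\subset\g_\Gamma$ for every network.

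The $(n+1)$-jets of $\g_\Gamma$ are spanned by brackets of $X_0$ and of finitely many $X_1,\ldots,X_k\in\mathcal V$. Choose distinct $u_0,\ldots,u_k\in K$, and potentials for which $f(\cdot,u_0)=X_0$ and $f(\cdot,u_l)=X_0+X_l$, $l\geq1$. For these potentials, $\g$ and $\g_\Gamma$ have the same $(n+1)$-jets. This equality follows from the non-vanishing of a minor, which is a polynomial in finitely many Taylor coefficients of the potentials. So it holds on an open dense set, and there we may compute $\gr$ from $\g_\Gamma$.

The algebra $\g_\Gamma$ contains the constant fields. This gives strong accessibility and allows us to assume that $x_o=0$. The algebra also contains the Hamiltonian fields on $V_i$ of the quadratic forms in $z_i$. Applying $(\operatorname{ad}X_0)^2$ we get those of the quadratic forms in $v_i$, and by brackets all of $\mathfrak{sp}(V_i)$. So the homogeneous polynomial fields of degree $n+1$ in $\g_\Gamma$ are stable under $\prod_i Sp(V_i)$. They include $(z_j^1)^{n+1}\p/\p v_i^1$ whenever $j=i$ or $j\to i$. Since $Sp(V_i)$ is transitive on the non-zero vectors, we get
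$$\gr\supset\mathfrak{sp}(V_i)\ \ \text{for all}\ i\ ,\qquad \gr\supset\operatorname{Hom}(V_j,V_i)\ \ \text{for}\ j\to i\ .$$

Let $(U,\sigma)$ be preserved by $\gr$. By the first inclusion, $U=\bigoplus_{i\in I}V_i$ and $\sigma=\sum_{i\in I}\alpha_i\,dv_i\wedge dz_i$ for some set $I$ and some $\alpha_i\in\bR$. By the second, if $j\in I$ and $j\to i$, then $i\in I$ and $\sigma(MV_j,V_i)=0$ for all $M\in\operatorname{Hom}(V_j,V_i)$. That is, $\alpha_i=0$. Hence $A=\{i\in I:\alpha_i\neq0\}$ is free, and $\rk\sigma=2\sum_{i\in A}N_i$. The lower bound follows from Theorem \ref{formula}(a), Proposition \ref{react} and \eqref{shadow}.
\end{proof}

In particular, for generic controlled networks \eqref{net}, doubling all the variables, as is done for nonreciprocal interactions in \cite{SMAB}, is optimal exactly when every vertex lies on a directed cycle.

\section{Two basic examples and some concluding remarks}\label{S8}

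\subsection{The linearised pendulum and a constraint of third order}
Take $K=[-1,1]$. For a linear constraint $\sum_{l=0}^na_lz^{(l)}=u$ with constant coefficients and $a_n\neq0$, the algebra $\g$ consists of the constant fields. Every skew form on it is a cocycle, so $d_{\min}=2\lceil n/2\rceil$. For the pendulum $\ddot z+z=u$, the three approaches compared in \cite[Sect.\ 8.1]{CGS} have phase dimensions $4$, $4$ and $2$, and the last one is optimal.

Consider next the constraints of third order of \cite[Sect.\ 8.2]{CGS}. For $\dddot z=u$ we have just found $d_{\min}=4$. One quadratic term is enough to destroy this saving: we claim that
$$\dddot z=z^2+u\ ,\qquad x_o=0\ ,$$
has $d_{\min}=6$. The drift is $X_0=x_2\p_1+x_3\p_2+x_1^2\p_3$. Starting from $\p_3$ and taking successive brackets with $X_0$, we find in $\g$ the fields
$$\p_2\ ,\quad \p_1\ ,\quad x_1\p_3\ ,\quad x_2\p_3-x_1\p_2\ ,\quad C=x_1\p_1-2x_2\p_2+x_3\p_3\ .$$
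The three summands of $X_0$ are eigenvectors of $\operatorname{ad}C$, with eigenvalues $-3$, $3$ and $1$. Since $[C,X_0]\in\g$, each of them lies in $\g$. The fields $x_2\p_1$, $x_3\p_2$ and $x_1\p_3$ generate $\mathfrak{sl}(3,\bR)$. Moreover,
$$[x_2\p_1,x_1^2\p_3]=2x_1x_2\p_3\ ,\qquad \big[[x_1^l\p_3,x_3\p_2],x_1x_2\p_3\big]=x_1^{l+1}\p_3\ .$$
So $\g$ contains $x_1^4\p_3$ and all its images under $SL(3,\bR)$. Hence $\gr\supset\mathfrak{sl}(3,\bR)$, and the claim follows from Corollary \ref{double}. For this constraint, the Lagrangian $p\,(\dddot z-z^2-u)$ proposed in \cite{CGS} has the least possible phase dimension.

\subsection{Concluding remarks}
For a generic constraint, the higher order Lagrangians of \cite{CGS,CGS1} store Pontryagin's variables in fewer unknown functions. By Theorem \ref{generic}, no Lagrangian of normal type can lower their number. By Theorem \ref{unique}, no variational extension can replace them by something else.

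Our lower bounds hold for smooth data. Being local, they also apply to any global variational formulation of normal type. The optimal Lagrangian \eqref{three}, on the other hand, has been constructed only for analytic systems and for small times. We have not studied its global existence, nor the effect of replacing $u$ by a feedback. We have also not computed, for an arbitrary system, the least phase dimension of an {\it extension}. It equals $d_{\min}$ in the situations of Theorems \ref{generic} and \ref{primitive}.

\end{document}
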